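\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\sA{{\mathsf A}}
\def\e{\mathrm{e}}
\def\Cr{C_{\mathrm r}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{When Is Rounding the Optimal Policy Enough?\\ Quantized Stochastic Control Between Weak and Setwise Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the actions of a Markov decision process are restricted to a fine grid, one can either round the original optimal policy or solve the problem again on the grid. We ask when the two methods have the same loss to leading order. We consider the discounted cost for smooth additive-noise systems with nondegenerate optimal actions, a nonsingular closed loop, and an initial density. Rounding is asymptotically optimal for all such systems and all grids if and only if the Fourier transform of the noise law vanishes at infinity. For a single input and uniform grids, under a nonresonance condition, we give criteria for individual systems. A linear-quadratic system requires exactly this Fourier decay of the fed-back noise, while a system with a curved optimal policy requires exactly that the noise have no atoms. In the nonresonant single-input linear-quadratic case, solving again improves on rounding asymptotically by at most the factor $\pi\e/6$ (1.53 dB). Scalar noise-free regulators come arbitrarily close to this factor.
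\end{abstract}

\begin{keyword}
Stochastic control \sep quantization \sep Rajchman measures \sep lattice quantizers
\end{keyword}

\end{frontmatter}

\section{Introduction}

This paper compares two ways of controlling a Markov decision process (MDP) whose actuator accepts only the points of a grid. The first is to compute the optimal policy of the unconstrained problem and round each of its actions. The second is to solve the problem again with the grid as the action space.

The comparison matters when commands reach a simple actuator through a digital channel. Rounding separates the design of the controller from that of the quantizer, whereas solving again is a combinatorial task even for a linear-quadratic system. The extra work may be rewarded. A controller that accepts a slightly worse grid point now can sometimes steer the state to a place where the next ideal action lies almost on the grid.

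Saldi, Y\"uksel and Linder \cite{SYL} proved that the second method is near optimal for weakly continuous MDPs with compact action spaces, using rounded policies for comparison in the proof. For additive-noise systems, weak continuity places no restriction on the noise, unlike the setwise continuity assumed in \cite{SLY}. Convergence of the discounted cost therefore does not depend on the regularity of the noise. We ask a finer question: for which noise laws does rounding lose, to leading order, no more than the best policy on the same grid?

We study this question for the discounted cost under Assumption~\ref{as1}, which asks for smooth dynamics, a nondegenerate minimum in the Bellman equation, a nonsingular closed loop, and an initial density. Unbounded action spaces and infinite grids are allowed. The results are as follows.
\begin{itemize}
\item Rounding is asymptotically optimal for all such systems and all grids exactly when the noise law is a Rajchman measure, that is, when its Fourier transform vanishes at infinity (Theorem~\ref{thm1}). This condition lies strictly between those behind weak and setwise continuity.
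\item For nonresonant single-input systems on uniform grids, the loss of rounding obeys the classical $\delta^2/12$ law for every noise. In a linear system the optimal loss obeys the same law if and only if the fed-back noise is Rajchman. When the optimal policy is curved, it does so if and only if the noise has no atoms (Theorem~\ref{thm2}).
\item For nonresonant single-input linear-quadratic systems on uniform grids, optimization can lower the constant $1/12$ at best to $1/(2\pi\e)$, and this bound is sharp already for scalar plants (Theorem~\ref{thm3}). Thus a memoryless scalar actuator can collect almost all of the space-filling gain of vector quantization, with the plant serving as the decoder.
\end{itemize}

Several earlier works bound the loss caused by quantizing actions. In \cite{SLY} the loss of rounding is shown to be $O(\delta)$ for mesh $\delta$ when the cost is Lipschitz and the transition probability is Lipschitz in total variation, and an example shows that this order can occur. More recent bounds cover Wasserstein-Lipschitz models \cite{Sun} and scalar diffusions \cite{Miao}. We know of no earlier necessary and sufficient condition for rounding to attain the optimal leading term.

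The constant $1/12$ goes back to Bennett \cite{Ben}; see \cite{GN}. Sripad and Snyder \cite{SS} related the uniformity of rounding errors to the characteristic function of the source. The Fourier condition plays another role here. In Theorem~\ref{thm2} the errors are asymptotically uniform for every noise, and the issue is whether the next error can be predicted. Quevedo, Goodwin and De Don\'a \cite{QGD} showed that deterministic finite-horizon quadratic control with a finite alphabet is a vector quantization problem, and we use this viewpoint. The factor $\pi\e/6$ also appears in rate-cost theory \cite{KH}, where the coding scheme is designed together with the controller. Lattices whose normalized second moments tend to $1/(2\pi\e)$ exist by a result of Poltyrev; see \cite{ZF}. For sharpness we must find such lattices in the narrow family generated by scalar plants.

\emph{Organization:} Section~\ref{sec1} describes the model and the problem. Section~\ref{sec2} treats arbitrary grids, and Section~\ref{sec3} treats uniform grids and proves the converse statements. Section~\ref{sec4} determines the largest gain in linear-quadratic control. Section~\ref{sec5} discusses what remains open.

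\section{Markov Decision Processes with Additive Noise}
\label{sec1}

The state space is $\R^d$, and the action space $\sA\subset\R^m$ is closed and convex with nonempty interior. The state evolves as
\begin{align*}
z_{t+1}=F(z_t,a_t)+v_t,\qquad t=0,1,\ldots,
\end{align*}
where $z_0$ has law $\xi$, and the $v_t$ are i.i.d.\ with law $\mu$ and independent of $z_0$. A policy $\varphi$ may use the whole history and private randomization. For a measurable cost $c\geq0$ and $\beta\in(0,1)$, let
\begin{align*}
J(\varphi,z)\coloneqq\E^{\varphi}_z\sum_{t\geq0}\beta^tc(z_t,a_t),\qquad J^*(z)\coloneqq\inf_\varphi J(\varphi,z).
\end{align*}
We write $Pg(y)\coloneqq\int g(y+v)\mu(dv)$, $\hat\mu(\zeta)\coloneqq\int\exp(2\pi i\,\zeta\cdot v)\mu(dv)$, and $\T\coloneqq\R/\Z$. Gradients are row vectors. A system is called \emph{regular} if it satisfies the following assumption.

\begin{assumption}\label{as1}
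\mbox{}
\begin{itemize}
\item[(a)] $F$ has a bounded and uniformly continuous derivative.
\item[(b)] $J^*$ is finite and Borel, and $D(z,a)\coloneqq c(z,a)+\beta PJ^*(F(z,a))-J^*(z)$ has the form
\begin{align*}
D(z,a)=(a-f(z))^{\top}H(z,a)(a-f(z)).
\end{align*}
Here $f:\R^d\to\sA$ has a bounded and uniformly continuous derivative, and its range is at positive distance from $\R^m\setminus\sA$. The symmetric matrix $H$ is uniformly continuous, and $h_-I\leq H\leq h_+I$ for positive constants $h_\pm$.
\item[(c)] $\xi$ has a density, and the closed-loop map $G(z)\coloneqq F(z,f(z))$ has $\det G'\neq0$ almost everywhere.
\end{itemize}
\end{assumption}

Part (b) is a uniform second-order condition on the minimum in the Bellman equation, and $f$ is the optimal policy. It holds for the standard linear-quadratic regulator. It requires no smoothness of the noise: given $F$, $f$, $H$ as above and any $\mu$, the cost $c=(a-f)^\top H(a-f)$ has $J^*=0$ and $D=c$.

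Put $H(z)\coloneqq H(z,f(z))$ and $b(z)\coloneqq\partial_aF(z,f(z))$. The optimal trajectory is
\begin{align*}
z_0^*=z_0,\qquad y_t^*=G(z_t^*),\qquad z_{t+1}^*=y_t^*+v_t.
\end{align*}
By (c) and the inverse function theorem, every $y_t^*$ and $z_t^*$ has a density.

\subsection{Problem Formulation}

Let $\delta_n\to0$, and let $\Lambda_n\subset\sA$ be a locally finite set such that every action is within distance $\delta_n$ of $\Lambda_n$. We call $\{\Lambda_n\}$ a sequence of \emph{grids}. The \emph{rounding policy} $q_n:\R^d\to\Lambda_n$ is a measurable minimizer in
\begin{align}
\ell_n(z)\coloneqq\delta_n^{-2}\min_{a\in\Lambda_n}(a-f(z))^\top H(z)(a-f(z))\leq h_+.\label{ell}
\end{align}
For $m=1$ it is the nearest-neighbor policy denoted by $\Upsilon_n(f)$ in \cite{SYL}. The \emph{loss} of a policy is
\begin{align*}
L(\varphi)\coloneqq\int\bigl(J(\varphi,z)-J^*(z)\bigr)\xi(dz),
\end{align*}
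and $L_n^*$ is the infimum of $L(\varphi)$ over policies with actions in $\Lambda_n$. Both $L(q_n)$ and $L_n^*$ are $O(\delta_n^2)$ by Lemma~\ref{lem1} below.

\begin{definition}
Rounding is \emph{asymptotically optimal} if $L(q_n)-L_n^*=o(\delta_n^2)$.
\end{definition}

\subsection{Between Setwise Continuity and Weak Continuity}

The transition probability of our system is weakly continuous for every $\mu$. Setwise continuity in the action, in the basic case $F(z,a)=a\in\R^d$, forces $\mu$ to have a density. Indeed, for a Lebesgue null set $E$ the function $a\mapsto\mu(E-a)$ has integral zero, so it vanishes identically if it is continuous.

The measure $\mu$ is \emph{Rajchman} if $\hat\mu(\zeta)\to0$ as $|\zeta|\to\infty$. Every law with a density is Rajchman, and every Rajchman law is atomless. Neither implication can be reversed: singular Rajchman measures exist, and the middle-thirds Cantor measure is not Rajchman \cite{Lyo}.

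\section{Asymptotic Optimality of Rounding with Arbitrary Grids}
\label{sec2}

Our first result identifies the noise laws for which solving again never improves the term of order $\delta_n^2$.

\begin{theorem}\label{thm1}
For a probability measure $\mu$ on $\R^d$ the following are equivalent.
\begin{itemize}
\item[(i)] $\mu$ is Rajchman.
\item[(ii)] Rounding is asymptotically optimal for every regular system with noise law $\mu$ and every sequence of grids.
\end{itemize}
\end{theorem}

Here we prove that (i) implies (ii), using three lemmas. The converse is proved at the end of Section~\ref{sec3}. For a policy with actions in $\Lambda_n$, define the \emph{normalized errors}
\begin{align*}
u_t\coloneqq(a_t-f(z_t))/\delta_n,
\end{align*}
and call the policy \emph{$R$-local} if $|u_t|\leq R$ always.

\begin{lemma}\label{lem1}
Every policy satisfies $L(\varphi)=\E\sum_t\beta^tD(z_t,a_t)$. There is an $R_0$, independent of $n$, such that $q_n$ is $R_0$-local and $L_n^*$ is the infimum of $L$ over $R_0$-local policies.
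\end{lemma}

\begin{proof}
Fix the initial state $z$ and put $S_T\coloneqq\sum_{t<T}\beta^t\E c(z_t,a_t)+\beta^T\E J^*(z_T)$. The definition of $D$ gives $S_T=J^*(z)+\sum_{t<T}\beta^t\E D(z_t,a_t)$. Since $J^*(z_T)$ is nonnegative and at most the conditional cost-to-go, $S_T$ lies between the cost of the first $T$ stages and $J(\varphi,z)$. Let $T\to\infty$ and integrate over $z$.

By (\ref{ell}), the errors of $q_n$ satisfy $|u_t|^2\leq h_+/h_-$. Hence $\sum_t\beta^tD\leq C\delta_n^2$ on every path of $q_n$, where $C\coloneqq h_+^2/(h_-(1-\beta))$. Take $R_0^2=C/h_-\geq h_+/h_-$. Modify any policy by switching permanently to $q_n$ at the first time it would choose $|u_t|>R_0$. That single choice would have $D>C\delta_n^2$, so the modification does not increase the loss.
\end{proof}

For $R$-local policies the $t$th term of $\delta_n^{-2}L$ is at most $\beta^th_+R^2$. Limits in $n$ may therefore be taken one stage at a time. From now on all trajectories are driven by the same $z_0,v_0,v_1,\ldots$

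\begin{lemma}\label{lem2}
Fix $t$ and $R$. Uniformly over $R$-local policies and sample paths,
\begin{align}
\delta_n^{-1}(z_t-z_t^*)&=\sum_{s<t}G'(z_{t-1}^*)\cdots G'(z_{s+1}^*)\,b(z_s^*)u_s+o(1),\label{lin}\\
\delta_n^{-2}D(z_t,a_t)&=u_t^\top H(z_t)u_t+o(1)=u_t^\top H(z_t^*)u_t+o(1).\label{quad}
\end{align}
\end{lemma}

\begin{proof}
If $z_t-z_t^*=O(\delta_n)$, the uniform continuity of the derivatives gives
\begin{align*}
z_{t+1}-z_{t+1}^*&=F(z_t,f(z_t)+\delta_nu_t)-G(z_t^*)\\
&=G'(z_t^*)(z_t-z_t^*)+\delta_nb(z_t^*)u_t+o(\delta_n).
\end{align*}
Thus (\ref{lin}) follows by induction. Then (\ref{quad}) follows from the uniform continuity of $H$ and $f$.
\end{proof}

The next lemma says that rounding suffices when displacements of order $\delta_n$ cannot change the expected size of the next rounding error.

\begin{lemma}\label{lem3}
Suppose that for each $x\in\R^d$,
\begin{align}
P\ell_n(\,\cdot+\delta_nx)-P\ell_n\to0\quad\text{in Lebesgue measure on bounded sets.}\label{flat}
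\end{align}
Then rounding is asymptotically optimal.
\end{lemma}

\begin{proof}
Let $|z-\tilde z|\leq\varepsilon\delta_n$ with $\varepsilon\leq1$. Using the minimizer in (\ref{ell}) at either point as a candidate at the other, we get $|\ell_n(z)-\ell_n(\tilde z)|\leq C\varepsilon+o(1)$ uniformly, for a constant $C$. The same bound holds for $P\ell_n$. Covering the ball $\{|x|\leq r\}$ by finitely many $\varepsilon$-balls, we deduce from (\ref{flat}) that, for each $r$, the bounded functions
\begin{align*}
\omega_{n,r}(y)\coloneqq\sup_{|x|\leq r}|P\ell_n(y+\delta_nx)-P\ell_n(y)|
\end{align*}
tend to zero in measure on bounded sets. Since $y_t^*$ has a density, $\E\omega_{n,r}(y_t^*)\to0$.

For an $R_0$-local policy, (\ref{lin}) gives $|F(z_t,a_t)-y_t^*|=|z_{t+1}-z_{t+1}^*|\leq r_t\delta_n$ with a constant $r_t$. Therefore
\begin{align*}
|\E\ell_n(z_{t+1})-\E\ell_n(z_{t+1}^*)|=|\E P\ell_n(F(z_t,a_t))-\E P\ell_n(y_t^*)|\leq\E\omega_{n,r_t}(y_t^*)\to0.
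\end{align*}
By (\ref{quad}), $\delta_n^{-2}D(z_t,a_t)\geq\ell_n(z_t)+o(1)$, with equality for $q_n$. Hence
\begin{align*}
\delta_n^{-2}L(\varphi)\geq\sum_t\beta^t\E\ell_n(z_t^*)+o(1)
\end{align*}
uniformly over $R_0$-local policies, again with equality for $q_n$. Lemma~\ref{lem1} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}, (i) implies (ii)]
Fix $x$ and radii $r,r'$, and let $g_n$ be $\ell_n$ times the indicator of $\{|z|\leq r+r'+1\}$. On $\{|y|\leq r+1\}$ we have $|P\ell_n-Pg_n|\leq h_+\mu(|v|>r')$. By Plancherel's theorem,
\begin{align*}
\|Pg_n(\,\cdot+\delta_nx)-Pg_n\|_2\leq\|g_n\|_2\,\sup_\zeta|\hat\mu(\zeta)|\,|\exp(2\pi i\delta_n\,x\cdot\zeta)-1|.
\end{align*}
The norms $\|g_n\|_2$ are bounded, and the supremum tends to zero because $\hat\mu$ vanishes at infinity. Letting $r'\to\infty$ proves (\ref{flat}), and Lemma~\ref{lem3} applies.
\end{proof}

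\section{Asymptotic Optimality of Rounding with Uniform Grids}
\label{sec3}

In this section and the next, unless stated otherwise, the system is regular, $m=1$, $\delta_n=1/n$, and $\Lambda_n=\sA\cap n^{-1}\Z$. Ties are rounded downward. Then $\ell_n(z)=H(z)\rho(nf(z))$ for large $n$, where
\begin{align}
\rho(x)\coloneqq\dist(x,\Z)^2=\frac1{12}+\sum_{k\geq1}\frac{(-1)^k}{\pi^2k^2}\cos2\pi kx.\label{rho}
\end{align}

Let $\alpha_t\coloneqq f(z_t^*)$ be the optimal actions. Let $v'$ be a further independent sample from $\mu$, and put
\begin{align*}
z'\coloneqq y_0^*+v',\qquad\alpha'\coloneqq f(z'),\qquad\kappa\coloneqq\nabla f(z_1^*)b(z_0),\qquad\kappa'\coloneqq\nabla f(z')b(z_0).
\end{align*}
Thus $\kappa$ is the sensitivity of the next ideal action to the present action. For fixed noise values, $\alpha'$ and the $\alpha_t$ are $C^1$ functions of $z_0$.

\begin{definition}
The system is \emph{nonresonant} if $\kappa\notin\Z$ almost surely and every finite integer combination $k'\alpha'+\sum_tk_t\alpha_t$ has almost surely nonzero gradient in $z_0$, except possibly when $k'+k_1=0$ and $k_t=0$ for all $t\neq1$.
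\end{definition}

\begin{definition}
The system is \emph{linear} if $F(z,a)=\Phi z+Ba$, $f(z)=Kz$, and $H$ is constant. It is \emph{curved} if for every $x\neq0$ we have $\nabla f(y+x)\neq\nabla f(y)$ for almost every $y$.
\end{definition}

For instance, the system is curved whenever $f$ is real analytic and $\nabla f$ has no nonzero period.

\begin{example}\label{exlin}
In a linear system the gradient above is $KQ(\Phi+BK)$, where $Q(x)=k'x+\sum_tk_tx^t$. So the system is nonresonant if $KB\notin\Z$ and $\Phi+BK$ has a transcendental eigenvalue with an eigenvector not annihilated by $K$. For the scalar regulator $z_{t+1}=pz_t+a_t+v_t$, $c=rz^2+a^2$, with $p\neq0$ and centered noise of finite variance, this excludes only countably many weights $r>0$. Indeed, the closed-loop pole is strictly monotone in $r$.
\end{example}

\begin{example}\label{excurved}
Let $d=1$, $\sA=[-2,2]$, $0<\lambda<1$, and
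\begin{align*}
F(z,a)=\lambda z+\tfrac12(a-\arctan z),\qquad c(z,a)=(a-\arctan z)^2.
\end{align*}
For every $\mu$ and every initial density, this system is regular and curved, and it satisfies the discounted-cost assumptions of \cite{SYL}. It is also nonresonant. We have $0<\kappa\leq1/2$. The derivative of $\alpha_t$ is a rational function of $z_0$ whose poles have imaginary parts $\pm\lambda^{-t}$. Poles can thus cancel only between $\alpha'$ and $\alpha_1$, and only if $k'+k_1=0$.
\end{example}

We can now state the criteria for individual systems. Put
\begin{align*}
\Cr\coloneqq\frac1{12}\sum_{t\geq0}\beta^t\,\E H(z_t^*).
\end{align*}

\begin{theorem}\label{thm2}
Suppose the system is nonresonant.
\begin{itemize}
\item[(i)] Whatever the noise law, $n^2L(q_n)\to\Cr$.
\item[(ii)] If the system is linear, then $n^2L_n^*\to\Cr$ if and only if the law of $Kv_0$ is Rajchman.
\item[(iii)] If the system is curved, then $n^2L_n^*\to\Cr$ if and only if $\mu$ has no atoms. If $\mu$ has an atom, then $\limsup_nn^2L_n^*<\Cr$.
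\end{itemize}
\end{theorem}

\begin{remark}
With Cantor noise, rounding is asymptotically optimal in Example~\ref{excurved} but in no nonresonant scalar linear system. Some arithmetic hypothesis is needed for the negative statement. If $d=1$ and $\Phi,KB\in\Z$, then $nKz_t\bmod1$ does not depend on the grid actions used, so rounding is exactly optimal for every noise.
\end{remark}

The proof uses three lemmas. The first is a form of the Riemann--Lebesgue lemma.

\begin{lemma}\label{lemRL}
Let $y$ be a random vector with a density, independent of a random element $\omega$. Let $Y(y,\omega)$ be integrable, and let $\psi(y,\omega)$ be real, measurable, and $C^1$ in $y$. If $\nabla_y\psi\neq0$ almost surely on $\{Y\neq0\}$, then $\E[Y\exp(2\pi in\psi)]\to0$.
\end{lemma}

\begin{proof}
Fix $\omega$. On the open set $\{\nabla_y\psi\neq0\}$, preimages of null sets under $\psi$ are null. So for almost every $\omega$, the law of $y$ weighted by $Y$ has an absolutely continuous image under $\psi$, whose Fourier transform vanishes at infinity. Now apply dominated convergence in $\omega$.
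\end{proof}

Fix $T\geq2$ and write $u=(u_0,\ldots,u_{T-1})$. Define the phases
\begin{align*}
\theta^n\coloneqq(n\alpha_0,\ldots,n\alpha_{T-1})\in\T^T,\qquad\sigma^n\coloneqq n(\alpha'-\alpha_1)\in\T.
\end{align*}
Let $N$ be the lower triangular $T\times T$ matrix with unit diagonal and
\begin{align*}
N_{ts}\coloneqq\nabla f(z_t^*)G'(z_{t-1}^*)\cdots G'(z_{s+1}^*)b(z_s^*),\qquad s<t.
\end{align*}
Its entries are bounded, and $N_{10}=\kappa$. Since $na_t=nf(z_t)+u_t$ is an integer, (\ref{lin}) shows that $R$-local policies satisfy
\begin{align}
\theta^n+Nu+\eta^n=0\pmod1,\qquad\text{where }\eta^n\to0\text{ uniformly.}\label{lattice}
\end{align}
Let $W$ be the bounded random vector that lists $N$, $\kappa'$, $H(z')$, and $H(z_t^*)$ for $t<T$.

\begin{lemma}\label{lemphase}
Let the system be nonresonant. Every subsequence has a further subsequence along which $(W,\sigma^n,\theta^n)$ converges in law to some $(W,\sigma,\Theta)$, where $\Theta$ is uniform on $\T^T$ and independent of $(W,\sigma)$.
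\end{lemma}

\begin{proof}
Convergent subsequences exist by compactness. For bounded continuous $g$, $j\in\Z$, and $k\in\Z^T\setminus\{0\}$, nonresonance and Lemma~\ref{lemRL} give
\begin{align}
\E\bigl[g(W)\exp\bigl(2\pi i(j\sigma^n+k\cdot\theta^n)\bigr)\bigr]\to0.\label{weyl}
\end{align}
Hence all nontrivial Fourier coefficients of the conditional law of $\Theta$ given $(W,\sigma)$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(i)]
Let $\langle x\rangle\in[-\frac12,\frac12)$ be the representative of $x$ modulo $1$. By (\ref{lattice}), the errors of $q_n$ obey
\begin{align}
u_t=\Bigl\langle-\theta_t^n-\sum_{s<t}N_{ts}u_s-\eta_t^n\Bigr\rangle.\label{rec}
\end{align}
Run this recursion with $(\Theta,0)$ in place of $(\theta^n,\eta^n)$. Since $\Theta_t$ is uniform and independent of $W$ and the earlier errors, each resulting error is uniform on $[-\frac12,\frac12)$ and independent of $W$. In particular, the recursion almost surely avoids its discontinuities. The continuous mapping theorem gives $\E[H(z_t^*)u_t^2]\to\E H(z_t^*)/12$ for each $t$, and (\ref{quad}) proves the claim.
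\end{proof}

The next lemma turns any predictability of the next phase into a gain. Put
\begin{align*}
w\coloneqq H(z_1^*)\sin\pi\kappa,\qquad w'\coloneqq H(z')\sin\pi\kappa',\qquad\chi_n\coloneqq\E[ww'\cos2\pi\sigma^n].
\end{align*}

\begin{lemma}\label{lemgain}
Let the system be nonresonant. If $\chi_n\to\chi>0$ along a subsequence, then $\limsup n^2L_n^*<\Cr$ along that subsequence.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,\frac12)$. Consider the policy that agrees with $q_n$ except in one case. If the initial rounding error $\langle-\theta_0^n\rangle$ exceeds $\frac12-\gamma$, it draws $v'$ privately and, with probability
\begin{align*}
\tfrac12\bigl(1+h_+^{-1}w'\sin2\pi n\alpha'\bigr),
\end{align*}
uses the second nearest point $q_n(z_0)-1/n$ at time $0$. For large $n$ this is a $1$-local policy with actions in $\Lambda_n$. Realize the random choice by an independent uniform variable.

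Fix $T$ and pass to a further subsequence as in Lemma~\ref{lemphase}. Since $n\alpha'=\theta_1^n+\sigma^n$ modulo $1$, the decision and the errors are again almost surely continuous functions of the limit variables and this uniform variable. We may therefore compute in the limit. Let $\bar u\coloneqq\langle-\Theta_0\rangle$, and let $I$ be the indicator of a switch, so that $u_0=\bar u-I$. We compare each stage with rounding.

At stage $0$ the additional cost is $\E[H(z_0)I(1-2\bar u)]\leq2h_+\gamma^2$.

At a stage $t\geq2$, recursion (\ref{rec}) applies, and $\Theta_t$ is independent of $W$ and of everything that determines the earlier errors. The expected cost is thus $\E H(z_t^*)/12$, as under rounding.

At stage $1$ we have $u_1^2=\rho(\Theta_1+\kappa u_0)$. When $I=1$ we have $|\bar u-\frac12|\leq\gamma$. Since $\rho$ is Lipschitz and $\kappa$ is bounded, a switch saves
\begin{align*}
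H(z_1^*)\Delta(\Theta_1)+O(\gamma),\qquad\Delta(x)\coloneqq\rho(x+\kappa/2)-\rho(x-\kappa/2).
\end{align*}
By (\ref{rho}), $\Delta$ has mean zero and first harmonic $2\pi^{-2}\sin\pi\kappa\,\sin2\pi x$. Hence
\begin{align*}
\int_0^1\Delta(x)\sin2\pi(x+\sigma)\,dx=\pi^{-2}\sin\pi\kappa\,\cos2\pi\sigma.
\end{align*}
The event $\{\bar u>\frac12-\gamma\}$ has probability $\gamma$ and is independent of $(W,\sigma,\Theta_1)$. The expected saving at stage $1$ is therefore
\begin{align*}
\frac{\gamma}{2\pi^2h_+}\E[ww'\cos2\pi\sigma]+O(\gamma^2)=\frac{\gamma\chi}{2\pi^2h_+}+O(\gamma^2).
\end{align*}
These bounds depend neither on $T$ nor on the further subsequence. Letting $T\to\infty$, we obtain
\begin{align*}
\limsup n^2L_n^*\leq\Cr-\frac{\beta\gamma\chi}{2\pi^2h_+}+O(\gamma^2),
\end{align*}
which is less than $\Cr$ for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(ii)]
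Let $\nu$ be the law of $Kv_0$. By (\ref{rho}),
\begin{align*}
\sup_y\Bigl|P\ell_n(y)-\frac H{12}\Bigr|\leq H\sum_{k\geq1}\frac{|\hat\nu(kn)|}{\pi^2k^2}.
\end{align*}
If $\nu$ is Rajchman, this tends to zero. Lemma~\ref{lem3} and part (i) then give $n^2L_n^*\to\Cr$.

Conversely, suppose $n^2L_n^*\to\Cr$. Here $\chi_n=H^2\sin^2(\pi KB)|\hat\nu(n)|^2$ and $KB\notin\Z$. So Lemma~\ref{lemgain} forces $\hat\nu(n)\to0$ along the integers. Let $\nu_1$ be the image of $\nu$ on $\T$. The Fourier coefficients of $g\nu_1$ tend to zero when $g$ is a trigonometric polynomial, and hence for all $g\in L^1(\nu_1)$. For fixed $s$, the image of $\exp(2\pi isx)\nu(dx)$ on $\T$ has this form, so $\hat\nu(n+s)\to0$. The convergence is uniform in $s\in[0,1]$ because $\hat\nu$ is uniformly continuous. Thus $\nu$ is Rajchman.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(iii)]
Suppose $\mu$ has no atoms, and fix $x\in\R^d$. Uniformly in $z$,
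\begin{align*}
\ell_n(z+x/n)=H(z)\rho\bigl(nf(z)+\nabla f(z)x\bigr)+o(1).
\end{align*}
Put $g_k(z)\coloneqq H(z)\exp(2\pi ik\nabla f(z)x)$ and $I_{n,k}\coloneqq P\bigl(g_k\exp(2\pi iknf)\bigr)$. By (\ref{rho}),
\begin{align*}
P\ell_n(y+x/n)=\frac{PH(y)}{12}+\sum_{k\geq1}\frac{(-1)^k}{\pi^2k^2}\operatorname{Re}I_{n,k}(y)+o(1).
\end{align*}
Let $y$ be uniform on a ball and independent of $(v_0,v')$. Then
\begin{align*}
\E|I_{n,k}(y)|^2=\E\Bigl[g_k(y+v_0)\overline{g_k(y+v')}\exp\bigl(2\pi ikn(f(y+v_0)-f(y+v'))\bigr)\Bigr].
\end{align*}
Since $v_0\neq v'$ almost surely and the system is curved, this tends to zero by Lemma~\ref{lemRL}. As $|I_{n,k}|\leq h_+$, it follows that $P\ell_n(\,\cdot+x/n)\to PH/12$ in measure on bounded sets. The limit does not depend on $x$, so (\ref{flat}) holds and $n^2L_n^*\to\Cr$.

Now suppose $\mu$ has an atom. The gradient of $\alpha'-\alpha_1$ in $z_0$ is
\begin{align*}
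\bigl(\nabla f(y_0^*+v')-\nabla f(y_0^*+v_0)\bigr)G'(z_0).
\end{align*}
It is almost surely nonzero on $\{v'\neq v_0\}$, because the system is curved, $y_0^*$ has a density, and $G'(z_0)$ is almost surely invertible. By Lemma~\ref{lemRL}, $\chi_n\to\E[w^21_{\{v'=v_0\}}]$. This limit is positive, since $v'=v_0$ with positive probability and $\kappa\notin\Z$. Lemma~\ref{lemgain} applies along the full sequence.
\end{proof}

We return to the converse in Theorem~\ref{thm1}, where $m$ is unrestricted.

\begin{proof}[Proof of Theorem~\ref{thm1}, (ii) implies (i)]
If $\mu$ is not Rajchman, choose $\zeta_j$ with $n_j\coloneqq|\zeta_j|\to\infty$ and $|\hat\mu(\zeta_j)|^2\to\chi>0$. Take $\sA=\R^d$, a transcendental $\lambda\in(0,1)$, a standard Gaussian $\xi$, and
\begin{align*}
F(z,a)=\lambda z+\tfrac12(a-z),\qquad c(z,a)=|a-z|^2.
\end{align*}
This system is regular. Choose an orthonormal basis with first vector $\zeta_j/n_j$. Let the $j$th grid be $n_j^{-1}\Z^d$ in this basis, with $\delta_j=\sqrt d/n_j$.

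The dynamics, the cost, and rounding all act coordinatewise in this basis. The first coordinate is a scalar linear system with $K=H=1$, $\kappa=\frac12$, a standard Gaussian initial state, and a noise law $\nu_j$ with $\hat\nu_j(n_j)=\hat\mu(\zeta_j)$. For this system $W$ is constant, and (\ref{quad}) and (\ref{lattice}) hold without remainder. Conditioning on the noise gives
\begin{align*}
\Bigl|\E\exp\Bigl(2\pi in_j\Bigl(k'\alpha'+\sum_tk_t\alpha_t\Bigr)\Bigr)\Bigr|\leq\exp\Bigl(-2\pi^2n_j^2\Bigl(k'\lambda+\sum_tk_t\lambda^t\Bigr)^2\Bigr).
\end{align*}
So (\ref{weyl}), and with it Lemma~\ref{lemphase}, holds even though $\nu_j$ varies and $n_j$ need not be an integer. The proofs of Theorem~\ref{thm2}(i) and Lemma~\ref{lemgain} need only that lemma, (\ref{quad}), and (\ref{lattice}), and here $\chi_{n_j}=|\hat\nu_j(n_j)|^2\to\chi$. For large $j$ they give a policy for the first coordinate that beats rounding by a fixed positive multiple of $n_j^{-2}$. Using it together with rounding in the other coordinates contradicts (ii).
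\end{proof}

\section{Application to Linear-Quadratic Control}
\label{sec4}

We now determine how much can be gained when rounding is not asymptotically optimal. The upper bound on the gain uses only one feature of linear-quadratic systems, namely that $H$ is constant.

\begin{theorem}\label{thm3}
\mbox{}
\begin{itemize}
\item[(i)] If the system is nonresonant and $H$ is constant, then, whatever the noise law,
\begin{align*}
\liminf_{n\to\infty}n^2L_n^*\geq\frac{H}{2\pi\e(1-\beta)},\qquad\text{and hence}\qquad\limsup_{n\to\infty}\frac{L(q_n)}{L_n^*}\leq\frac{\pi\e}6.
\end{align*}
\item[(ii)] For every $\varepsilon>0$ there are $p>1$, $r>0$, and $\beta\in(0,1)$ such that, for every initial density, the scalar system $z_{t+1}=pz_t+a_t$ with $\sA=\R$ and $c=rz^2+a^2$ is regular and nonresonant, and
\begin{align*}
\liminf_{n\to\infty}\frac{L(q_n)}{L_n^*}\geq\frac{\pi\e}6-\varepsilon.
\end{align*}
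\end{itemize}
\end{theorem}

For a lower triangular $T\times T$ matrix $g$ with unit diagonal, both $[0,1)^T$ and $g[0,1)^T$ are fundamental domains of the lattice $g\Z^T$. The second moment of this lattice is
\begin{align*}
M(g)\coloneqq\int_{[0,1)^T}\dist(\theta,g\Z^T)^2\,d\theta=\int_{[0,1)^T}\dist(g\theta,g\Z^T)^2\,d\theta.
\end{align*}
It is continuous in $g$. Rounding the coordinates one after another shows that the integrands are at most $T/4$. Also, $M(g)$ is the second moment of the uniform law on the Voronoi cell. This cell has volume one, so that law has differential entropy zero. Since the Gaussian law maximizes entropy for a given second moment,
\begin{align}
M(g)\geq\frac T{2\pi\e}.\label{slb}
\end{align}

Identify a power series $1+g_1x+g_2x^2+\cdots$, taken modulo $x^T$, with the lower triangular Toeplitz matrix whose $(t,s)$ entry is $g_{t-s}$. These matrices form a commutative group $\mathcal G$ and generate truncated versions of the convolutional lattices of \cite{SSF}. The next lemma shows that a single pole suffices to approach (\ref{slb}). Its first step combines averaging over lattices, as in \cite{Rog}, with a tree structure like that in random tree coding \cite{Jel}.

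\begin{lemma}\label{lemlat}
As $T\to\infty$,
\begin{align*}
\inf_{p>1}M\Bigl(\frac1{1-px}\Bigr)=\inf_{g\in\mathcal G}M(g)\leq\frac T{2\pi\e}+O\bigl(\sqrt{T\log T}\bigr).
\end{align*}
\end{lemma}

\begin{proof}
We first prove the inequality. Let $s\coloneqq(2\pi\e)^{-1/2}$. The ball of radius $s\sqrt k$ in $\R^k$ has volume $V_k=(k/2\e)^{k/2}/\Gamma(k/2+1)$, with $V_0=1$. By Stirling's formula, $V_k\leq1$ and $V_T\geq c_1T^{-1/2}$. Here and below $c_1,c_2$ are positive absolute constants. Define
\begin{align*}
\mathcal S\coloneqq\Bigl\{u\in\R^T:\sum_{t=\tau}^{T-1}u_t^2\leq(T-\tau)s^2\text{ for }0\leq\tau<T\Bigr\}.
\end{align*}
A finite sequence with nonpositive sum has a cyclic shift whose tail sums are all nonpositive. Applying this to $(u_t^2-s^2)_t$ shows that the $T$ cyclic shifts of $\mathcal S$ cover the ball of radius $s\sqrt T$. Hence $\vol\mathcal S\geq c_1T^{-3/2}$.

Choose $g_1,\ldots,g_{T-1}$ and the coordinates of $\theta$ independently and uniformly in $[0,1)$. Let $Z$ be the number of points of $\theta+g\Z^T$ in $\mathcal S$. Integrating over $\theta$ gives
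\begin{align*}
\E Z=\vol\mathcal S,\qquad\E Z(Z-1)=\int_{\mathcal S}\ \sum_{k\in\Z^T\setminus\{0\}}\Pr(u+gk\in\mathcal S)\,du.
\end{align*}
Fix $u\in\mathcal S$. Group the vectors $k$ by the position $\tau$ and the value $j$ of their first nonzero entry. Only $|j|\leq2s\sqrt T$ can contribute. Within a group, the coordinates of $u+gk$ up to index $\tau$ are fixed, and for $t>\tau$,
\begin{align*}
(u+gk)_t=k_t+jg_{t-\tau}+u_t+\sum_{\tau<l<t}g_{t-l}k_l.
\end{align*}
The variables $k_t$ and $g_{t-\tau}$ do not occur in earlier coordinates. For a nonzero integer $j$, a measurable $\phi\geq0$, and $y\in\R$, we have
\begin{align*}
\sum_{l\in\Z}\int_0^1\phi(l+jx+y)\,dx=\int_\R\phi.
\end{align*}
Use this to sum over $k_t$ and integrate over $g_{t-\tau}$, for $t=T-1$ down to $\tau+1$. The contribution of the group is then the volume of a section of $\mathcal S$ in the last $T-1-\tau$ coordinates. This is at most $V_{T-1-\tau}\leq1$. Consequently $\E Z^2\leq(1+4sT^{3/2})\vol\mathcal S$, and
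\begin{align*}
\Pr(Z>0)\geq\frac{(\E Z)^2}{\E Z^2}\geq c_2T^{-3}.
\end{align*}

So for some fixed $g$, the function $\psi(\theta)\coloneqq\dist(\theta,g\Z^T)$ is at most $s\sqrt T$ with probability at least $c_2T^{-3}$. Every $1$-Lipschitz function on the unit cube satisfies $\Pr(|\psi-\E\psi|\geq x)\leq2\exp(-\pi x^2)$, by transport of Gaussian concentration \cite[Chapter 2]{Led}. Thus $\E\psi\leq s\sqrt T+O(\sqrt{\log T})$, and the variance of $\psi$ is $O(1)$. Since $M(g)=\E\psi^2$, the inequality follows.

For the equality, let $\mathcal G_\Z$ be the subgroup of $\mathcal G$ with integer coefficients. It is discrete. It is also cocompact, because successive multiplications by $1+k_jx^j$, $k_j\in\Z$, $j=1,\ldots,T-1$, bring all nonconstant coefficients of any $g$ into $[0,1)$. The logarithm identifies $\mathcal G$ with the additive group $\R^{T-1}$, so $\mathcal G/\mathcal G_\Z$ is a torus. Elements of $\mathcal G_\Z$ map $\Z^T$ onto itself, so $M$ is a continuous function on this torus. Now
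\begin{align*}
\log\frac1{1-px}=\sum_{j=1}^{T-1}\frac{p^j}jx^j.
\end{align*}
Along this curve, every nontrivial character of the torus equals $\exp(2\pi iQ(p))$ for a nonconstant real polynomial $Q$. Its mean over $1\leq p\leq Y$ tends to zero as $Y\to\infty$. By Weyl's criterion the curve is equidistributed, and hence dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
(i) Take any sequence of $R_0$-local policies. By (\ref{lattice}),
\begin{align*}
|u|\geq\dist(N^{-1}\theta^n,N^{-1}\Z^T)-o(1).
\end{align*}
The distance is a bounded continuous function of $(N,\theta^n)$. Lemma~\ref{lemphase} and (\ref{slb}) give, for every $T$,
\begin{align*}
\liminf_n\E\sum_{t<T}u_t^2\geq\E M(N^{-1})\geq\frac T{2\pi\e}.
\end{align*}
Now use $\sum_t\beta^tu_t^2=(1-\beta)\sum_{T\geq1}\beta^{T-1}\sum_{t<T}u_t^2$, Fatou's lemma, and Lemma~\ref{lem1}. This proves the first inequality. The second follows from Theorem~\ref{thm2}(i).

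(ii) Let $\varepsilon'>0$. By Lemma~\ref{lemlat} and the continuity of $M$, we can choose $T$, then $p>1$, and then a small transcendental $\lambda\in(0,1/p)$ with $\lambda-p\notin\Z$, such that
\begin{align*}
g\coloneqq\frac{1-\lambda x}{1-px}\qquad\text{satisfies}\qquad M(g)\leq T\Bigl(\frac1{2\pi\e}+\varepsilon'\Bigr).
\end{align*}
For $\beta\in(0,1)$ put $\Pi\coloneqq(p/\lambda-1)/\beta$ and $r\coloneqq\Pi(1-\beta p\lambda)>0$. Then $\Pi$ is the positive solution of the Riccati equation $\Pi=r+\beta p^2\Pi/(1+\beta\Pi)$. So
\begin{align*}
J^*(z)=\Pi z^2,\qquad K=\lambda-p,\qquad H=p/\lambda,\qquad G(z)=\lambda z.
\end{align*}
The system is regular, and it is nonresonant by Example~\ref{exlin}. Relation (\ref{lattice}) holds with $\eta^n=0$, and it describes exactly the error vectors that grid actions can produce. Moreover, $N=1+Kx/(1-\lambda x)=g^{-1}$.

At the times $0,T,2T,\ldots$, let the controller choose the next $T$ grid actions so as to minimize the sum of their squared errors. This is possible because there is no noise, and the policy is $(\sqrt T/2)$-local. The error vector of block $j$ is a shortest vector in
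\begin{align*}
g\bigl(\Z^T-\theta^{n,j}-d_j\bigr),
\end{align*}
where $\theta^{n,j}$ lists the phases of that block and $d_j$ is a fixed linear function of the earlier errors. Apply Lemma~\ref{lemphase} with horizon $(j+1)T$. In the limit, the phases of each block are uniform and independent of the earlier errors. The shortest vectors are then almost surely unique, and so depend continuously on the phases. Hence the expected sum of squared errors in each block tends to $M(g)$, and
\begin{align*}
\limsup_nn^2L_n^*\leq\frac{HM(g)}{1-\beta^T},\qquad\liminf_n\frac{L(q_n)}{L_n^*}\geq\frac{1-\beta^T}{12(1-\beta)M(g)}.
\end{align*}
As $\beta\to1$ the last bound tends to $T/(12M(g))$. Taking $\varepsilon'$ small and $\beta$ close to one proves (ii).
\end{proof}

\begin{example}
No bound of this kind holds if $H$ may vary. Let $\mu$ be the point mass at zero, let $\xi$ be uniform on $[1,2]$, let $\lambda\in(0,\frac12)$ be transcendental, and let $\kappa$ be irrational. Take $\sA=\R$ and
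\begin{align*}
F(z,a)=\lambda z+\kappa(a-z),\qquad c(z,a)=H(z)(a-z)^2,
\end{align*}
where $H:\R\to[1,h]$ is smooth, equals $h$ on $[\lambda,2\lambda]$, and equals $1$ outside $(2\lambda^2,1)$. This system is regular and nonresonant, and $\Cr\geq\beta h/12$. Given $\varepsilon>0$, choose $R$ so that $\{j\kappa:j\in\Z,\ |j|\leq R\}$ is $\varepsilon$-dense in $\T$. Some first action with $|u_0|\leq R+1$ then puts $nz_1$ within $\varepsilon$ of an integer. Rounding afterwards gives
\begin{align*}
\limsup_nn^2L_n^*\leq(R+1)^2+\beta h\varepsilon^2+(1-\beta)^{-1}.
\end{align*}
Choosing $\varepsilon$ small and then $h$ large makes $\liminf_nL(q_n)/L_n^*$ as large as we wish.
\end{example}

\section{Discussion}
\label{sec5}

Weak continuity is enough for quantized policies to approach the optimal discounted cost, but it does not make rounding the best way to construct them. Within the class of regular additive-noise systems, the condition that does is decay of the Fourier transform of the noise. For nonresonant single-input systems with curved policies and uniform grids, the only obstruction is an atom. When rounding is suboptimal, the controller gains by using the plant to place later ideal actions near the grid.

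All of our results concern the limit of fine grids with a fixed discount factor and an initial density. We give no estimate of the resolution at which the gain in Theorem~\ref{thm3}(ii) appears. We also leave open the exact constant for noise with atoms, the resonant systems, and the average cost. For the average cost a new argument is needed, since at a fixed resolution the initial density no longer guarantees that the phases are equidistributed in the long run.

\end{document}
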